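# Limits of the Proximity Theorem for Regularized Variational Inequalities: The Exact Figiel Constant and Lower Bounds for Arbitrary Methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

The proximity theorem of Alber, Butnariu and Ryazantseva estimates the effect of data errors on Tikhonov-Browder regularization by means of the modulus of convexity of the space and of the Figiel constant $L$, which was known to lie in $(1,1.7)$. We examine how far this estimate can be improved. We prove that $L=9/8$. When the hypomonotonicity defect is at most half the regularization parameter, we remove it from the estimate, and in $p$-convex spaces we replace the exponent $1/(2p-2)$ of the error in the constraint set by $1/p$. We then prove, in every infinite dimensional space, a lower bound for the sensitivity of any method which solves bounded monotone variational inequalities with a prescribed small accuracy. In infinite dimensional Lebesgue and Sobolev spaces of exponent $1<r<\infty$ the two bounds have the same order. In infinite dimensional UMD spaces they agree, after renorming, up to an arbitrarily small loss in the exponents.

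**Mathematics Subject Classification (2020):** Primary 47J06, 46B20; Secondary 47J20, 47H14, 60G40.

**Key words:** Variational inequality, Regularization method, Proximity theorem, Strongly hypomonotone operator, Modulus of smoothness, Figiel constant, Stopping time, Rademacher type.

## 1 Introduction

Let $X$ be a real Banach space of dimension at least two, with closed unit ball $B_X$ and normalized duality mapping $J$, which may be multivalued. Given an operator $A:X\to 2^{X^*}$, a functional $f\in X^*$ and a nonempty closed convex set $\Omega\subseteq\operatorname{Dom}A$, consider the problem of finding $x\in\Omega$ with

$$\langle Ax-f,\,y-x\rangle\ge 0,\quad \forall y\in\Omega. \tag{1}$$

The Tikhonov-Browder method replaces it, for some $\alpha>0$, by

$$\langle (A+\alpha J)x-f,\,y-x\rangle\ge 0,\quad \forall y\in\Omega. \tag{2}$$

For multivalued operators these inequalities are required to hold for some elements of $Ax$ and $Jx$.

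Estimates of the dependence of the solution of (2) on the data are called proximity theorems. They are the main tool in the convergence analysis of iterative regularization, see [2], [3]. They involve the moduli

$$\delta_X(t)=\inf\{1-\tfrac12\|x+y\|:\ \|x\|=\|y\|=1,\ \|x-y\|\ge t\},$$

$$\rho_X(t)=\sup\{\tfrac12(\|x+ty\|+\|x-ty\|)-1:\ \|x\|=\|y\|=1\}.$$

The space is *$p$-convex* if $\delta_X(t)\ge ct^p$ on $[0,2]$ for some $c>0$.

Alber, Butnariu and Ryazantseva [2, Theorem 3.1] proved a proximity theorem in smooth uniformly convex spaces which allows the perturbed operator to be *strongly $h$-hypomonotone*. This means that

$$\langle\xi-\zeta,\,x-z\rangle\ge-h(\|x\|-\|z\|)^2$$

for all $(x,\xi)$ and $(z,\zeta)$ in its graph. Let $x,x'$ solve two problems of the form (2) with parameters $\alpha,\alpha'$. Let $\delta$ be the total error in the operator and the right-hand side, and let $\omega$ be the error in the constraint set. Their estimate is

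$$\|x-x'\|\le K_0\,g_X^\sharp\left(K_1\frac{|\alpha-\alpha'|}{\alpha}+K_2\frac{\delta}{\alpha}+K_3\sqrt{\frac{\omega+h}{\alpha}}\right), \tag{3}$$

where $g_X^\sharp$ is a generalized inverse of $g_X(t)=\delta_X(t)/t$. The numbers $K_i$ are built from bounds on the data and on the solutions, and from the *Figiel constant*. This is the least number $L$ such that

$$\frac{\rho_X(\sigma)}{\sigma^2}\le L\,\frac{\rho_X(\tau)}{\tau^2},\qquad 0<\tau\le\sigma, \tag{4}$$

holds in all Banach spaces. We answer two questions suggested by (3).

The first is the value of $L$. Figiel [10, Proposition 10] proved that $L$ is finite, see also [12, Section 1.e]. The best estimate known to us is $1<L<1.7$, quoted in [2] from Şerb [18] and Alber [1]. We prove (see Theorem 2.1) that

$$L=\frac98 .$$

Figiel's argument iterates a doubling inequality for $\rho_X$ and loses a factor at each step. We use instead a single martingale, stopped by a rule which depends on $\sigma/\tau$. The use of martingales in the study of $\rho_X$ goes back to Lindenstrauss [11] and Pisier [15]. The delicate range lies just above the extremal ratio $\sigma/\tau=4/3$, where we use an asymmetric stopping rule.

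The second question is whether the rates in (3) can be improved, either by a better analysis or by a different method. In a $p$-convex space, (3) gives the exponent $1/(p-1)$ for $\delta/\alpha$ and the exponent $1/(2p-2)$ for $(\omega+h)/\alpha$. We show (see Theorem 3.1) that, if $h\le\alpha/2$, then $h$ can be omitted and the exponent of $\omega/\alpha$ can be taken to be $1/p$. The condition $h\le\alpha/2$ holds for all large indices under assumption (A3) of [2].

We then prove (see Theorem 4.1) a lower bound valid in every infinite dimensional space and for *every* rule which solves bounded problems (1) with a small accuracy $\alpha$. The rule may use the data in any way and may return infeasible points. In $L^r$ and $W^{m,r}$, $1<r<\infty$, it follows that the least possible sensitivity to errors $\delta,\omega\le\alpha$ has the order

$$\left(\frac{\delta}{\alpha}\right)^{1/(p-1)}+\left(\frac{\omega}{\alpha}\right)^{1/p},\qquad p=\max\{2,r\},$$

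and that the Tikhonov-Browder method attains it (see Corollary 4.1).

The closest earlier results on the second question concern projections and selections. Daniel [8] obtained square root estimates for the dependence of the metric projection on the set in Hilbert spaces, and Alber and Notik [5] obtained estimates in terms of $\delta_X^{-1}$ in Banach spaces. In infinite dimensions there is no selection which is uniformly continuous on the family of all bounded closed convex sets, see Przesławski and Yost [16]. That statement does not determine the best modulus for subsets of a fixed ball, which is the situation considered here.

We do not claim that the numerical factors in Theorems 3.1 and 4.1 are optimal. We also do not claim that their exponents agree outside the classes of spaces listed in Corollary 4.1.

## 2 The Exact Value of the Figiel Constant

In this section we write $\rho=\rho_X$. The function $\rho$ is convex, $\rho(0)=0$ and $\rho(t)\le t$. By the theorems of Nordlander [14] and Lindenstrauss [11],

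$$\rho(t)\ge\sqrt{1+t^2}-1,\quad\forall t\ge0. \tag{5}$$

**Theorem 2.1.** *Inequality (4) holds with $L=9/8$ in every real Banach space of dimension at least two. No smaller constant is valid for all two-dimensional, smooth, strictly convex spaces.*

We divide the proof into four lemmas. The first describes the extremal vectors at a local maximum of $\rho(t)/t^2$.

**Lemma 2.1.** *Let $\dim X=2$, let $\sigma>0$ be a point of local maximum of $\rho(t)/t^2$, and put $R=\rho(\sigma)$. Then there are unit vectors $x,y$ and a functional $\ell\in X^*$ such that*

$$\|\ell\|_*=\ell(x)=1,\qquad 0\le\sigma\ell(y)\le\tfrac13, \tag{6}$$

*and*

$$\tfrac12(\|x+ty\|+\|x-ty\|)-1\ \ge\ R\left(\frac{2t}{\sigma}-1\right),\quad\forall t\in\mathbb R. \tag{7}$$

**Proof.** Choose unit vectors $x,y$ at which the supremum defining $\rho(\sigma)$ is attained. Choose functionals $f_\pm$ of norm one with $f_\pm(x\pm\sigma y)=\|x\pm\sigma y\|$. Put $m=\frac12(f_++f_-)$ and $d=\frac12(f_+-f_-)$. For all $x',y'\in X$ and $t\in\mathbb R$,

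$$m(x')+t\,d(y')\le\tfrac12(\|x'+ty'\|+\|x'-ty'\|). \tag{8}$$

Hence $\|m\|_*+t\|d\|_*\le1+\rho(t)$ for $t\ge0$. Since $m(x)+\sigma d(y)=1+R$, we get $m(x)=\|m\|_*$ and $d(y)=\|d\|_*$.

For $t$ near $\sigma$ we have

$$\|m\|_*-1+t\|d\|_*\le\rho(t)\le Rt^2/\sigma^2,$$

with equality at $t=\sigma$. The line on the left is therefore tangent to the parabola on the right, so

$$\|d\|_*=2R/\sigma,\qquad\|m\|_*=1-R.$$

Now (8) gives (7).

If $R=1$, then $m=0$ and $\|d\|_*=1$, so $\sigma=2$. This contradicts (5). Thus $R<1$, and $\ell=m/(1-R)$ satisfies $\|\ell\|_*=\ell(x)=1$. The inequalities $f_+(y)\le1$ and $-f_-(y)\le1$ give $|m(y)|\le1-d(y)$, that is,

$$\sigma|\ell(y)|\le\frac{\sigma-2R}{1-R}.$$

By (5),

$$\sigma^2\le R^2+2R=\frac{(1+5R)^2-(1-4R)^2}{9}\le\left(\frac{1+5R}{3}\right)^2.$$

Hence $\sigma-2R\le(1-R)/3$ and $\sigma|\ell(y)|\le1/3$. Replacing $y$ by $-y$ does not affect (7), so we can arrange (6). □

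Let $\varepsilon_1,\varepsilon_2,\dots$ be random signs and put $S_n=\varepsilon_1+\dots+\varepsilon_n$, $S_0=0$. We also use one auxiliary coin. For $0\le\beta<1$, let $\mathbb P_\beta$ be the probability under which the signs and the coin are independent, the coin is fair, and $\mathbb E_\beta\varepsilon_n=\beta$. Let $\mathcal F_n$ be generated by the coin and by $\varepsilon_1,\dots,\varepsilon_n$.

We call a stopping time $T$ *admissible* if it has the following properties:

- for some positive integer $k$, it does not exceed the first time at which $|S_n|=k$;
- $S_T\ne0$ almost surely, and $\mathbb P_0(S_T>0)=\frac12$.

To such a stopping time we associate the finite numbers

$$G=\mathbb E_\beta T,\qquad r=\begin{cases}\beta^{-1}\,\mathbb E_\beta\operatorname{sgn}S_T&\text{if }\beta>0,\\ \mathbb E_0|S_T|&\text{if }\beta=0.\end{cases}$$

**Lemma 2.2.** *Let $x,y$ be unit vectors, let $\|\ell\|_*=\ell(x)=1$, and let $\tau>0$ be such that $\beta:=\tau\ell(y)\in[0,1)$. For every admissible stopping time,*

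$$\tfrac12(\|x+r\tau y\|+\|x-r\tau y\|)-1\le G\rho(\tau). \tag{9}$$

**Proof.** Define

$$w_n=\prod_{i=1}^n(1+\beta\varepsilon_i),\qquad t_n=\sum_{i=1}^n\varepsilon_iw_{i-1},\qquad Z_n=x+\tau t_ny,$$

with $w_0=1$ and $t_0=0$. Then

$$0<w_n=1+\beta t_n=\ell(Z_n)\le\|Z_n\|,\qquad Z_{n+1}=Z_n+\varepsilon_{n+1}\tau w_ny.$$

Since $\rho$ is convex and vanishes at zero,

$$\mathbb E_0\big(\|Z_{n+1}\|\,\big|\,\mathcal F_n\big)\le\|Z_n\|+\|Z_n\|\,\rho\!\left(\frac{\tau w_n}{\|Z_n\|}\right)\le\|Z_n\|+w_n\rho(\tau). \tag{10}$$

The variable $w_n$ is the density of $\mathbb P_\beta$ with respect to $\mathbb P_0$ on $\mathcal F_n$. Therefore

$$\mathbb E_0\sum_{n<T}w_n=\sum_{n\ge0}\mathbb P_\beta(T>n)=G.$$

The integrable variable $\sum_{n<T}w_n$ dominates the $\mathbb P_0$-martingale $t_{\min\{n,T\}}$. By (10) and dominated convergence,

$$\mathbb E_0t_T=0,\qquad\mathbb E_0\|Z_T\|\le1+G\rho(\tau). \tag{11}$$

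Put $\eta=\operatorname{sgn}S_T$, so that $\mathbb E_0\eta=0$. If $\beta>0$, then

$$\beta\,\mathbb E_0(\eta t_T)=\mathbb E_0(\eta w_T)=\mathbb E_\beta\eta=\beta r.$$

If $\beta=0$, then $t_T=S_T$. In both cases $\mathbb E_0(\eta t_T)=r$. Each of the events $\{\eta=\pm1\}$ has $\mathbb P_0$-probability $1/2$ and $\mathbb E_0t_T=0$, so

$$\mathbb E_0(Z_T\mid\eta=\pm1)=x\pm r\tau y.$$

Jensen's inequality and (11) now give (9). □

The next lemma supplies a suitable stopping time for each ratio $s=\sigma/\tau$.

**Lemma 2.3.** *If $s>1$ and $0\le\beta\le1/(3s)$, then some admissible stopping time satisfies*

$$G\le\tfrac98\,s(2r-s). \tag{12}$$

**Proof.** *Case 1: $s\le4/3$.* Take $T=1$. Then $G=r=1$ and $s(2-s)\ge8/9$.

*Case 2: $s\ge3/2$.* The intervals $[3k/4,5k/4]$, $k=2,3,\dots$, cover $[3/2,\infty)$. Choose $k$ with $|s/k-1|\le1/4$ and let $T$ be the first time at which $|S_n|=k$.

For $\beta>0$, Wald's identity gives $\beta G=\mathbb E_\beta S_T=k\beta r$, and the gambler's ruin formula gives

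$$\beta r=\frac{(1+\beta)^k-(1-\beta)^k}{(1+\beta)^k+(1-\beta)^k}=\tanh(k\operatorname{artanh}\beta)\ge\tanh(k\beta).$$

Since $\coth z\le1/z+z/3$ for $z>0$, we obtain

$$G=kr,\qquad\frac1r\le\frac1k+\frac{k\beta^2}{3}.$$

These relations also hold for $\beta=0$, when $r=k$ and $G=k^2$. Consequently,

$$\frac{s(2r-s)}{G}=\frac{2s}{k}-\frac{s^2}{kr}\ge1-\left(\frac sk-1\right)^2-\frac{s^2\beta^2}{3}\ge1-\frac1{16}-\frac1{27}>\frac89.$$

*Case 3: $4/3<s<3/2$.* Here $\beta\le1/4$. Define $T$ by three alternatives:

- if $S_1=1$ and the coin shows heads, put $T=1$;
- otherwise, if $|S_2|=2$, put $T=2$;
- otherwise $S_2=0$, and $T$ is the first $n>2$ with $S_n\in\{-1,2\}$.

Write $a=(1+\beta)/2$ and $b=(1-\beta)/2$. The third alternative has probability $\frac32ab$. A walk started at $0$ reaches $2$ before $-1$ with probability $a^2/(1-ab)$, and it reaches $\{-1,2\}$ in mean time $(1+a)/(1-ab)$. Thus

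$$\mathbb P_\beta(S_T>0)=\frac a2+\frac{a^2}2+\frac{3ab}{2}\cdot\frac{a^2}{1-ab},\qquad G=2-\frac a2+\frac{3ab}{2}\cdot\frac{1+a}{1-ab}.$$

At $\beta=0$ the first expression equals $\frac14+\frac18+\frac18=\frac12$, so $T$ is admissible. Substituting for $a$ and $b$, we find

$$r=\frac{9+\beta-\beta^2-\beta^3}{2(3+\beta^2)},\qquad G=\frac{15-\beta^2-2\beta^3}{2(3+\beta^2)}.$$

The formula for $r$ is also correct at $\beta=0$, because $S_T^2=3|S_T|-2$ and $\mathbb E_0S_T^2=\mathbb E_0T=5/2$.

For $0\le\beta\le1/4$ these formulas give

$$3r-2-G=\frac{\beta(3-6\beta-\beta^2)}{2(3+\beta^2)}\ge0,\qquad r\ge\frac{72}{49}>\frac{17}{12}.$$

In particular $2r-\frac43>\frac32>s$. Hence

$$\tfrac98s(2r-s)-(3r-2)=\tfrac98\left(s-\tfrac43\right)\left(2r-\tfrac43-s\right)\ge0,$$

and (12) follows. □

The examples showing that $9/8$ cannot be lowered come from regular polygons with many sides.

**Lemma 2.4.** *For every $L'<9/8$ there are a two-dimensional, smooth, strictly convex space and a number $\tau>0$ such that $\rho(\sigma)/\sigma^2>L'\rho(\tau)/\tau^2$ for $\sigma=4\tau/3$.*

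**Proof.** Let $\theta=\pi/n$. On $\mathbb R^2$ put

$$\varphi_j(z)=z_1\sin j\theta-z_2\cos j\theta,\qquad\|z\|=\frac\theta2\sum_j|\varphi_j(z)|.$$

The sum is over any $n$ consecutive integers; it does not depend on their choice. Comparison with $\frac12\int_0^\pi|\sin t|\,dt=1$ shows that all unit vectors have Euclidean length $1+O(\theta)$, uniformly as $n\to\infty$.

Write $c_+=\max\{c,0\}$. The identity $\frac12(|a+b|+|a-b|)-|a|=(|b|-|a|)_+$ gives, for unit vectors $x,y$ and $t>0$,

$$\tfrac12(\|x+ty\|+\|x-ty\|)-1=\frac\theta2\sum_j\big(t|\varphi_j(y)|-|\varphi_j(x)|\big)_+. \tag{13}$$

Let $x$ have polar angle $u\theta$, and choose the range of summation so that $|j-u|\le n/2$. Then

$$|\varphi_j(x)|=(1+O(\theta))\sin(|j-u|\theta),\qquad|\varphi_j(y)|\le1+O(\theta).$$

For $t=\theta$ and large $n$, only indices with $|j-u|<2$ contribute to the sum in (13). Each contributes at most $\theta\big((1-|j-u|)_++O(\theta)\big)$. Since $\sum_{j\in\mathbb Z}(1-|j-u|)_+=1$, we get

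$$\rho(\theta)\le\tfrac12\theta^2(1+O(\theta)).$$

Now take $x$ on the first axis, $y$ on the second axis, and $t=4\theta/3$. The terms $j=-1,0,1$ in (13) give

$$\rho(4\theta/3)\ge\frac{\theta^2}{2}\left(\frac13+\frac43+\frac13-O(\theta)\right)=\theta^2(1-O(\theta)).$$

Thus, for $\tau=\theta$ and $\sigma=4\theta/3$, the ratio of $\rho(\sigma)/\sigma^2$ to $\rho(\tau)/\tau^2$ is at least $\frac98-O(\theta)$. Fix $n$ for which it exceeds $L'$.

The norms $\frac\theta2\big(\sum_j|\varphi_j(z)|^\nu\big)^{1/\nu}$, $\nu>1$, are smooth and strictly convex. As $\nu\downarrow1$ they converge to $\|\cdot\|$ uniformly on bounded sets, so their moduli of smoothness converge at $\tau$ and $\sigma$. For $\nu$ close to $1$ they have the required property. □

**Proof of Theorem 2.1.** The function $\rho_X$ is the supremum of the moduli of the two-dimensional subspaces of $X$, so we may assume that $\dim X=2$.

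Fix $\tau>0$. The function $\rho(t)/t^2$ is positive and continuous, and it tends to zero at infinity. It therefore attains its maximum on $[\tau,\infty)$ at some point $\sigma$. It suffices to prove (4) for this $\sigma$, and we may assume that $s:=\sigma/\tau>1$.

Take $x,y,\ell$ from Lemma 2.1. By (6), the number $\beta=\tau\ell(y)$ belongs to $[0,1/(3s)]$. Take the stopping time from Lemma 2.3. Applying (12), then (7) with $t=r\tau$, and then (9), we obtain

$$\frac89\,G\,\frac{\rho(\sigma)}{s^2}\le\rho(\sigma)\left(\frac{2r}{s}-1\right)\le G\rho(\tau).$$

Since $G\ge1$, this is (4) with $L=9/8$. Optimality follows from Lemma 2.4. □

## 3 A Sharper Proximity Theorem

In this section $X$ is uniformly convex; smoothness is not needed. The function $g_X(t)=\delta_X(t)/t$, with $g_X(0)=0$, is nondecreasing [10, Proposition 3]. For $F=g_X$ or $F=\delta_X$, and $s\ge0$, we write

$$F^{-1}(s)=\sup\{t\in[0,2]:F(t)\le s\}.$$

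For $i=1,2$, let $x_i\in\Omega_i$ solve (2) with data $A_i,f_i,\Omega_i$ and parameter $\alpha_i>0$. Thus there are $\xi_i\in A_ix_i$ and $j_i\in Jx_i$ with

$$\langle\xi_i+\alpha_ij_i-f_i,\,y-x_i\rangle\ge0,\quad\forall y\in\Omega_i. \tag{14}$$

**Theorem 3.1.** *Let $X$ be uniformly convex and let $A_2$ be strongly $h$-hypomonotone with $0\le h\le\alpha_1/2$. Suppose that $\delta,\omega\ge0$ satisfy the following conditions:*

*(i) $\operatorname{dist}(x_1,\Omega_2)\le\omega$ and $\operatorname{dist}(x_2,\Omega_1)\le\omega$;*

*(ii) there are $z\in X$ and $\zeta\in A_2z$ with $\|z-x_1\|\le\omega$ and $\|\zeta-\xi_1\|_*+\|f_1-f_2\|_*\le\delta$.*

*Let $M>0$ be an upper bound for $\|x_1\|,\|x_2\|,\|z\|$. Let $N$ be an upper bound for $\|\zeta\|_*$ and for $\|\xi_i\|_*,\|f_i\|_*,\alpha_iM$, $i=1,2$. Then*

$$\|x_1-x_2\|\le4M\max\left\{g_X^{-1}\!\left(\frac{3(\delta+M|\alpha_1-\alpha_2|)}{\alpha_1M}\right),\ \delta_X^{-1}\!\left(\frac{6N\omega}{\alpha_1M^2}\right)\right\}. \tag{15}$$

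*In particular, if $X$ is $p$-convex, then, with $C$ depending only on $X$, $p$, $M$ and $N$,*

$$\|x_1-x_2\|\le C\left[\left(\frac{\delta+|\alpha_1-\alpha_2|}{\alpha_1}\right)^{1/(p-1)}+\left(\frac{\omega}{\alpha_1}\right)^{1/p}\right]. \tag{16}$$

We need a variant of an inequality of Alber and Notik [4, Lemma 2.1]. We include its proof to show where Theorem 2.1 enters.

**Lemma 3.1.** *If $\|x\|,\|y\|\le M$, $j\in Jx$ and $j'\in Jy$, then the number $P=\langle j-j',x-y\rangle$ satisfies*

$$P\ge(\|x\|-\|y\|)^2\qquad\text{and}\qquad P\ge\frac{64}{9}M^2\,\delta_X\!\left(\frac{\|x-y\|}{4M}\right).$$

**Proof.** By homogeneity we may assume that $M=1$. Lindenstrauss' formula [11] states that

$$\rho_{X^*}(t)=\sup\{tu/2-\delta_X(u):0\le u\le2\}.$$

Hence the function $\psi(u)=\sup_{t\ge0}\{tu/2-\rho_{X^*}(t)\}$ is convex and nondecreasing on $[0,2]$, and

$$0\le\psi(u)\le\delta_X(u)\le u^2/4.$$

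The last inequality follows from [14]. We claim that, with $L=9/8$,

$$\psi(bu)\le Lb^2\psi(u)\quad(0\le b\le1,\ 0\le u\le2),\qquad\psi(2u)\ge\delta_X(u)\quad(0\le u\le1). \tag{17}$$

If $b=0$ or $Lb\ge1$, the first inequality follows from convexity. Otherwise put $s=1/(Lb)>1$. Theorem 2.1 gives $\rho_{X^*}(t)\ge Lb^2\rho_{X^*}(st)$, so

$$tbu/2-\rho_{X^*}(t)\le Lb^2\big(stu/2-\rho_{X^*}(st)\big)\le Lb^2\psi(u).$$

For the second inequality put $t=2g_X(u)$. The quantity $tv/2-\delta_X(v)$ is nonpositive for $v\ge u$ and is at most $\delta_X(u)$ for $v\le u$. Thus $\rho_{X^*}(t)\le\delta_X(u)$, and $\psi(2u)\ge tu-\delta_X(u)=\delta_X(u)$. This proves (17).

Assume that $a:=\|x\|\ge b:=\|y\|$. Put $u=\|x/a-y/b\|$ if $b>0$, and $u=0$ if $b=0$. Then $\|x-y\|\le a-b+bu$. By the definition of $\delta_X$, both $\langle j,y\rangle$ and $\langle j',x\rangle$ are at most $ab(1-2\delta_X(u))$. Hence

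$$P\ge(a-b)^2+4ab\,\delta_X(u),$$

which proves the first assertion. By (17) and the convexity of $\psi$,

$$P\ge4\psi(a-b)+\frac4L\psi(bu)\ge\frac8L\,\psi\!\left(\frac{\|x-y\|}{2}\right)\ge\frac8L\,\delta_X\!\left(\frac{\|x-y\|}{4}\right).\qquad\square$$

**Proof of Theorem 3.1.** We follow the scheme of [2, Theorem 3.1]. The changes are that the term containing $h$ is absorbed by the regularizing term, and that the two kinds of errors are separated at the end.

Put $v=x_1-x_2$ and $P=\langle j_1-j_2,v\rangle$. By (14) and (i),

$$\langle\xi_1+\alpha_1j_1-f_1,v\rangle\le3N\omega,\qquad\langle\xi_2+\alpha_2j_2-f_2,-v\rangle\le3N\omega.$$

Adding these inequalities and using (ii), we get

$$\alpha_1P+\langle\zeta-\xi_2,v\rangle\le(\delta+M|\alpha_1-\alpha_2|)\|v\|+6N\omega.$$

By hypomonotonicity and Lemma 3.1,

$$\begin{aligned}\langle\zeta-\xi_2,v\rangle&\ge-h(\|z\|-\|x_2\|)^2-2N\omega\\&\ge-h(\|x_1\|-\|x_2\|)^2-2hM\omega-2N\omega\\&\ge-\tfrac12\alpha_1P-3N\omega.\end{aligned}$$

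Put $t=\|v\|/(4M)$. Since $64/9>7$, Lemma 3.1 now gives

$$\tfrac72\alpha_1M^2\delta_X(t)\le\tfrac12\alpha_1P\le4M(\delta+M|\alpha_1-\alpha_2|)\,t+9N\omega.$$

One of the two terms on the right is at least half of the left-hand side. Therefore

$$g_X(t)\le\frac{16}{7}\cdot\frac{\delta+M|\alpha_1-\alpha_2|}{\alpha_1M}\qquad\text{or}\qquad\delta_X(t)\le\frac{36}{7}\cdot\frac{N\omega}{\alpha_1M^2}.$$

This proves (15). Inserting $\delta_X(t)\ge ct^p$ gives (16). □

## 4 A Lower Bound for Arbitrary Regularization Methods

In this section $X$ is an arbitrary infinite dimensional real Banach space. Let $\mathcal D$ be the set of triples $(A,f,\Omega)$ such that:

- $A:X\to X^*$ is continuous and monotone, and $\|Ax\|_*\le1$ on $B_X$;
- $\|f\|_*\le1$;
- $\Omega$ is a nonempty closed convex subset of $B_X$.

A *method of accuracy $\alpha$* is any map $\mathcal R:\mathcal D\to X$ whose values $x=\mathcal R(A,f,\Omega)$ satisfy

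$$\operatorname{dist}(x,\Omega)\le\alpha\qquad\text{and}\qquad\langle Ay-f,\,y-x\rangle\ge-\alpha,\quad\forall y\in\Omega. \tag{18}$$

Its *sensitivity* $\mu_{\mathcal R}(\delta,\omega)$ is the supremum of $\|\mathcal R(A,f,\Omega)-\mathcal R(A',f',\Omega')\|$ over all pairs of triples in $\mathcal D$ with

$$\sup_{x\in B_X}\|Ax-A'x\|_*+\|f-f'\|_*\le\delta,\qquad d_H(\Omega,\Omega')\le\omega.$$

Here $d_H$ is the Hausdorff distance.

Recall that a space has *type $q$* if $\mathbb E\|\sum\varepsilon_iu_i\|\le C(\sum\|u_i\|^q)^{1/q}$ for all finite families $(u_i)$, the signs being independent and fair. Let $q(X)\in[1,2]$ be the supremum of the types of the dual space $X^*$, and let $p(X)\in[2,\infty]$ be the conjugate exponent. We use the convention $1/\infty=0$.

**Theorem 4.1.** *Let $X$ be infinite dimensional, let $p=p(X)$ and let $0<\alpha\le1/36$. Every method $\mathcal R$ of accuracy $\alpha$ satisfies, for all $\delta,\omega\in(0,\alpha]$,*

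$$\mu_{\mathcal R}(\delta,0)\ge\frac1{31}\left(\frac\delta\alpha\right)^{1/(p-1)},\qquad\mu_{\mathcal R}(0,\omega)\ge\frac1{31}\left(\frac\omega\alpha\right)^{1/p}. \tag{19}$$

*This remains true if only data with $A=0$ are considered.*

In particular, no method in an infinite dimensional space depends on the constraint set with a Hölder exponent greater than $1/2$. If $p(X)=\infty$, as for $\ell^1$, $c_0$ and $C[0,1]$, then no method of accuracy $\alpha\le1/36$ is uniformly continuous in $f$ or in $\Omega$.

Write $q=q(X)$. The Maurey-Pisier theorem [13] states that $\ell^q$ is finitely representable in $X^*$. Thus, for each $n$, there are $u_0,\dots,u_n\in X^*$ with

$$\tfrac12\|a\|_q\le\Big\|\sum_{i=0}^na_iu_i\Big\|_*\le\|a\|_q,\quad\forall a\in\mathbb R^{n+1}. \tag{20}$$

For $\varepsilon\in\{-1,1\}^n$ put

$$v_\varepsilon=n^{-1/q}\sum_{i=1}^n\varepsilon_iu_i.$$

Then $\frac12\le\|v_\varepsilon\|_*\le1$. Two sign vectors are *adjacent* if they differ in exactly one coordinate.

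The next lemma is an averaging argument on the discrete cube, of the kind used by Enflo [9] and Assouad [6], and in the study of algorithmic stability by Bousquet and Elisseeff [7].

**Lemma 4.1.** *If vectors $x_\varepsilon\in X$ satisfy $\langle v_\varepsilon,x_\varepsilon\rangle\ge c$ for all $\varepsilon$, then $\|x_\varepsilon-x_{\varepsilon'}\|\ge2c\,n^{-1/p}$ for some adjacent $\varepsilon,\varepsilon'$.*

**Proof.** Let $\varepsilon^{(i)}$ be $\varepsilon$ with its $i$-th sign reversed. Averaging uniformly over $\varepsilon$, we get

$$c\le n^{-1/q}\sum_{i=1}^n\mathbb E\,\varepsilon_i\langle u_i,x_\varepsilon\rangle=\frac{n^{-1/q}}{2}\sum_{i=1}^n\mathbb E\,\varepsilon_i\langle u_i,x_\varepsilon-x_{\varepsilon^{(i)}}\rangle\le\frac{n^{1/p}}{2}\max_{\varepsilon,i}\|x_\varepsilon-x_{\varepsilon^{(i)}}\|.\qquad\square$$

We now encode the functionals $v_\varepsilon$ in constraint sets. Adjacent functionals are at a distance of order $n^{-1/q}$, but on a suitable small box they differ by only $O(1/n)$. This accounts for the two different exponents in (19).

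**Lemma 4.2.** *Let $0<\alpha\le1/36$. There are nonempty closed convex sets $\Omega_\varepsilon\subseteq B_X$ such that:*

*(i) $d_H(\Omega_\varepsilon,\Omega_{\varepsilon'})\le36\alpha/n$ for adjacent $\varepsilon,\varepsilon'$;*

*(ii) if $x$ satisfies (18) for the data $(0,u_0,\Omega_\varepsilon)$, then $\langle v_\varepsilon,x\rangle\ge1/10$.*

**Proof.** Define $U:X\to\mathbb R^{n+1}$ by $Ux=(\langle u_i,x\rangle)_{i=0}^n$. By (20), the support function of the convex set $U(B_X)$ is at least $\frac12\|\cdot\|_q$. A convex set in a finite dimensional space contains the interior of its closure. Therefore

$$U(B_X)\supseteq\{b\in\mathbb R^{n+1}:\|b\|_p<\tfrac12\}. \tag{21}$$

Choose $e\in X$ with $Ue=(1,0,\dots,0)$ and $\|e\|\le3$. Put

$$K=\left\{z\in\tfrac12B_X:\ \langle u_0,z\rangle=0,\ \ |\langle u_i,z\rangle|\le\tfrac15n^{-1/p}\ \text{ for }1\le i\le n\right\}.$$

On $K$ we have $|\langle v_\varepsilon,z\rangle|\le1/5$. By (21) there is $z\in K$ with $Uz=(0,\frac15n^{-1/p}\varepsilon)$, so the maximum of $v_\varepsilon$ on $K$ equals $1/5$. Define

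$$\Omega_\varepsilon=\{z+30\alpha\langle v_\varepsilon,z\rangle e:\ z\in K\}.$$

Since $\langle v_\varepsilon,e\rangle=0$, this set is the image of $K$ under a linear automorphism of $X$. Hence it is closed and convex. Its elements have norm at most $\frac12+18\alpha\le1$.

For adjacent $\varepsilon,\varepsilon'$ and $z\in K$,

$$|\langle v_\varepsilon-v_{\varepsilon'},z\rangle|\le2n^{-1/q}\cdot\tfrac15n^{-1/p}=\frac{2}{5n}.$$

The points of $\Omega_\varepsilon$ and $\Omega_{\varepsilon'}$ corresponding to $z$ are therefore at distance at most $30\alpha\cdot\frac2{5n}\cdot3=36\alpha/n$. This proves (i).

Let $x$ be as in (ii). The maximum of $u_0$ on $\Omega_\varepsilon$ is $6\alpha$, so the second condition in (18) gives $\langle u_0,x\rangle\ge5\alpha$. The functional $u_0-30\alpha v_\varepsilon$ vanishes on $\Omega_\varepsilon$ and has norm at most $2$. The first condition in (18) then gives

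$$\langle u_0,x\rangle-30\alpha\langle v_\varepsilon,x\rangle\le2\alpha.$$

Thus $30\alpha\langle v_\varepsilon,x\rangle\ge3\alpha$, which proves (ii). □

**Proof of Theorem 4.1.** For the first inequality take $n=\lceil(8\alpha/\delta)^q\rceil\le2(8\alpha/\delta)^q$, and put

$$x_\varepsilon=\mathcal R(0,\,4\alpha v_\varepsilon,\,B_X).$$

Adjacent right-hand sides differ in norm by at most $8\alpha n^{-1/q}\le\delta$. By (18), $\langle v_\varepsilon,x_\varepsilon\rangle\ge\|v_\varepsilon\|_*-\frac14\ge\frac14$. Since $p\ge2$ and $q/p=1/(p-1)\le1$, Lemma 4.1 gives

$$\mu_{\mathcal R}(\delta,0)\ge\tfrac12n^{-1/p}\ge\frac{1}{16\sqrt2}\left(\frac\delta\alpha\right)^{1/(p-1)}.$$

For the second inequality take $n=\lceil36\alpha/\omega\rceil\le37\alpha/\omega$, and put $x_\varepsilon=\mathcal R(0,u_0,\Omega_\varepsilon)$. Lemmas 4.1 and 4.2 give

$$\mu_{\mathcal R}(0,\omega)\ge\tfrac15n^{-1/p}\ge\frac{1}{5\sqrt{37}}\left(\frac\omega\alpha\right)^{1/p}.$$

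Both numerical factors exceed $1/31$. □

It remains to compare this bound with Theorem 3.1. Let $\mu_\alpha(\delta,\omega)$ be the infimum of $\mu_{\mathcal R}(\delta,\omega)$ over all methods of accuracy $\alpha$, and put

$$E_p=\left(\frac\delta\alpha\right)^{1/(p-1)}+\left(\frac\omega\alpha\right)^{1/p}.$$

**Corollary 4.1.** *Let $X$ be infinite dimensional and have an equivalent $p$-convex norm. There is a constant $C$ such that, for $0<\alpha\le1/36$ and $\delta,\omega\in(0,\alpha]$,*

$$\tfrac1{62}E_{p(X)}\le\mu_\alpha(\delta,\omega)\le CE_p.$$

*The upper bound is achieved by the Tikhonov-Browder method for that norm. Moreover:*

*(i) if $X$ is $L^r$ or $W^{m,r}$, $1<r<\infty$, one can use the usual norm, and $p=p(X)=\max\{2,r\}$;*

*(ii) if $X$ is a UMD space, that is, if its martingale differences are unconditional, then $p(X)<\infty$ and one can take any $p>p(X)$.*

**Proof.** The lower bound follows from (19), because $\mu_{\mathcal R}$ is nondecreasing in each variable.

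Let $|\cdot|$ be a $p$-convex norm with $c\|x\|\le|x|\le\|x\|$, and let $J$ be its duality mapping. Let $(A,f,\Omega)\in\mathcal D$, and let $N_\Omega$ be the normal cone operator of $\Omega$. The space is reflexive, and $A$ and $J$ are maximal monotone with full domain. By Rockafellar's sum theorem [17], $A+\alpha J+N_\Omega$ is maximal monotone. Its domain is bounded, so it is surjective. Hence (2) has a solution $x\in\Omega$, and we put $\mathcal R(A,f,\Omega)=x$.

For the corresponding $j\in Jx$ and all $y\in\Omega$,

$$\langle Ay-f,y-x\rangle\ge\langle Ax-f,y-x\rangle\ge-\alpha\langle j,y-x\rangle\ge-\alpha|x|\,|y|\ge-\alpha.$$

So $\mathcal R$ has accuracy $\alpha$. Apply Theorem 3.1 in $(X,|\cdot|)$ with $\alpha_1=\alpha_2=\alpha$, $h=0$, $z=x_1$, $M=1$, $N=1/c$, and with $\delta/c$ in place of $\delta$. Then (16) gives $\mu_{\mathcal R}(\delta,\omega)\le CE_p$.

For (i) we use standard facts from [12, Sections 1.e and 1.f]. The spaces in question are subspaces of $L^r$-spaces, so they are $p$-convex for $p=\max\{2,r\}$. The dual of a $p$-convex space has type $p/(p-1)$, so $p(X)\le p$. Conversely, if $X^*$ has type $q>1$, then $X$ has cotype $q/(q-1)$. Disjointly supported functions span a copy of $\ell^r$ in $X$, and $\ell^r$ has no cotype smaller than $\max\{2,r\}$. Hence $p(X)=p$.

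For (ii), a UMD space is superreflexive, so $p(X)<\infty$. Let $p>p(X)$. Then $X^*$ is a UMD space of type $p/(p-1)$, and therefore it has martingale type $p/(p-1)$. By Pisier's renorming theorem [15], $X^*$ has an equivalent norm whose modulus of smoothness is $O(t^{p/(p-1)})$. The dual norm on $X$ is $p$-convex. □
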